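# On the Fixed Points and Limit Cycles of Approximate Message Passing with Hard Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) with a hard slicer or quantizer follows state evolution (SE) once its Onsager coefficient contains the boundary term $B$. We ask where this iteration can come to rest. For real i.i.d. Gaussian $N\times K$ matrices and a positive noise variance, it is first shown that, except with exponentially small probability, it has no fixed point that agrees with SE, even approximately, provided that $\alpha B<1$, where $\alpha=K/N$. For pulse amplitude modulation (PAM) and $\alpha\le1/10$, it has no fixed point at all. We then count the limit cycles that agree with SE, for all lengths $L=N^{o(1)}$. Under an explicit stability condition, their expected number is $(e^{-N(\alpha B)^L}+o(1))/L$. Hence, with high probability, no such cycle is shorter than $\log N/\log(1/(\alpha B))$, while longer ones are, on average, as numerous as the cycles of a uniformly random map. With the standard coefficient, in contrast, every cycle has length one or two.

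## I. Introduction

AMP [1] is described in the large-system limit by a scalar recursion, its SE [2], [3]. Ranasinghe, Takahashi and de Abreu [4] recently extended this description to denoisers with jumps, confirming an expectation of Tanaka and Okada [5]. The Onsager coefficient must then include a boundary term, which they evaluate at the noise level of the current residual. For a slicer, the resulting detector iterates a single deterministic map, and its SE typically converges. It is natural to ask whether the limit of SE is realized by a fixed point of this map or, failing that, by a short periodic orbit.

The dynamical theory of AMP does not answer this question. The iterates can fail to converge while SE converges [3], [6], as has been observed for nonconvex and $\ell_0$ penalties [7], [8]. These results, like finite-sample SE bounds [9]–[11], concern one trajectory over a limited horizon. They leave open whether damping, another initialization or a longer run could reach a fixed point.

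The closest earlier work counts attractors of random threshold networks. Fixed points of the Sherrington–Kirkpatrick model were counted in [12], [13], and those with a stability margin in [14], [15]. Our treatment of fixed points uses the same first-moment method. Cycles were studied in [16], [17], and most completely by Hwang *et al.* [18]. Their saddle-point calculation, at fixed $L$, gives on the order of $1/L$ cycles when all couplings are independent. For correlated couplings it treats $L\le3$, and longer cycles perturbatively. Symmetric networks have no cycles longer than two [19]. AMP combines symmetric couplings with the memory of the Onsager term, and we are not aware of any count of its cycles.

This article makes three contributions.

- We prove that AMP with hard decisions has no approximate fixed point that agrees with SE, and none whatsoever for PAM with $\alpha\le1/10$ (Theorem 1).
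- We determine the expected number of cycles that agree with SE, prefactor included, for lengths that grow with $N$ (Theorem 2).
- We deduce that the boundary term removes all such cycles up to the length $\log N/\log(1/(\alpha B))$, and that this cutoff is sharp in expectation (Corollary 1).

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ its inner product, and $\circ$ the entrywise product. The all-ones vector is $\mathbf 1$, and $\mathbf i_t$ is the $t$-th unit vector. The variable $\tilde z\sim\mathcal N(0,1)$ has density $\varphi$, and $\varphi_\sigma$ is the density of $\sigma\tilde z$. The space $\mathbb S$ of symmetric $L\times L$ matrices has dimension $d=L(L+1)/2$ and carries the Lebesgue measure of the Frobenius norm. Finally, $\ell(u)\triangleq-u-\log(1-u)\ge0$ for $u<1$.

## II. AMP and State Evolution

Let $\mathbf y=\mathbf H\mathbf x+\mathbf z\in\mathbb R^N$, where the entries $H_{nk}\sim\mathcal N(0,1/N)$, $x_k\sim p$ and $z_n\sim\mathcal N(0,\sigma_z^2)$ are all independent. The noise level $\sigma_z>0$ and the load $\alpha=K/N$ are fixed as $N\to\infty$.

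Throughout, $p$ has bounded support and $\eta$ is a staircase onto $\mathcal M=\{a_1<\dots<a_M\}$, with $M\ge2$. That is, $\eta(u)=a_i$ for $\beta_{i-1}<u\le\beta_i$, where $-\infty=\beta_0<\dots<\beta_M=\infty$. We speak of *PAM* if the levels are equally spaced, the thresholds are their midpoints, and $\operatorname{supp}p\subset\mathcal M$. The boundary term of [4] is

$$B(\sigma)\triangleq\sum_{i=1}^{M-1}(a_{i+1}-a_i)\,\mathbb E[\varphi_\sigma(\beta_i-x)]=\frac{\mathbb E[\tilde z\,\eta(x+\sigma\tilde z)]}{\sigma}>0, \tag{1}$$

where the equality is integration by parts. With $\gamma(\sigma^2)\triangleq\alpha B(\sigma)$, AMP with the SE-corrected coefficient of [4] reads

$$\mathbf x^t=\eta(\mathbf x^{t-1}+\mathbf H^{\mathsf T}\mathbf r^t),\qquad \mathbf r^{t+1}=\mathbf y-\mathbf H\mathbf x^t+\gamma(\|\mathbf r^t\|^2/N)\,\mathbf r^t. \tag{2}$$

We view (2) as a map on the *states* $(\mathbf x^{t-1},\mathbf r^t)\in\mathcal M^K\times\mathbb R^N$. If it sends $(\hat{\mathbf x},\mathbf r)$ to $(\hat{\mathbf x}',\mathbf r')$, the *displacement* of this state is $(\|\hat{\mathbf x}'-\hat{\mathbf x}\|+\|\mathbf r'-\mathbf r\|)/\sqrt N$. Each state has two noise levels,

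$$\hat\sigma^2\triangleq\|\mathbf r\|^2/N,\qquad \sigma_e^2\triangleq\sigma_z^2+\|\hat{\mathbf x}-\mathbf x\|^2/N.$$

For a centered Gaussian pair $(h_1,h_2)$ independent of $x\sim p$, with variances $v_1,v_2$ and covariance $u$, let

$$\Psi(v_1,v_2,u)\triangleq\sigma_z^2+\alpha\,\mathbb E\big[(\eta(x+h_1)-x)(\eta(x+h_2)-x)\big]. \tag{3}$$

SE is the recursion $v_{t+1}=\Psi(v_t,v_t,v_t)$, with $v_1=\sigma_z^2+\alpha\mathbb E[x^2]$. By [4, Thm. 1 and Cor. 1], if $\mathbb E[x^2]>0$ and (2) starts from $(\mathbf 0,\mathbf y)$, both $\hat\sigma^2$ and $\sigma_e^2$ converge almost surely to $v_t$ at each fixed $t$. The function (3) also defines the usual two-time SE recursion for covariances between iterations [20]. These facts motivate our definitions, but are not used in the proofs.

## III. The Stationary Covariance

Fix a solution $v$ of $v=\Psi(v,v,v)$, and let $\psi(u)\triangleq\Psi(v,v,u)$. The next lemma rests on the square-root decorrelation familiar from threshold networks [21].

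**Lemma 1.** *The equation $\psi(q)=q$ has exactly one solution in $(0,v)$. It satisfies $q\ge\sigma_z^2$ and $\chi\triangleq\psi'(q)\in(0,1)$, and the iterates of $\psi$ converge to $q$ from every point of $(-v,v)$.*

*Proof.* By the Hermite expansion given $x$, $\psi$ is a nonconstant power series with nonnegative coefficients, with $\psi(0)\ge\sigma_z^2$ and $\psi(v)=v$. As $u\uparrow v$, the points $x+h_1$ and $x+h_2$ straddle a threshold with probability of order $\sqrt{v-u}$. Hence

$$v-\psi(u)=\tfrac\alpha2\,\mathbb E[(\eta(x+h_1)-\eta(x+h_2))^2]>v-u$$

for $u$ close to $v$. Convexity and monotonicity now give all claims on $[0,v)$. For $u<0$, the $k$-th iterate satisfies $|\psi^k(u)-\psi^k(0)|\le\psi^k(|u|)-\psi^k(0)\to0$. ∎

Consequently, the only nonsingular $L$-periodic solution of two-time SE with variance $v$ is

$$\boldsymbol\Sigma_*\triangleq(v-q)\mathbf I+q\mathbf 1\mathbf 1^{\mathsf T}\in\mathbb S.$$

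**Definition 1 (SE-consistent cycle).** Fix $\nu>0$. A cycle $(\mathbf x^{t-1},\mathbf r^t)_{t\in\mathbb Z/L\mathbb Z}$ of (2), with $L\ge2$, is *SE-consistent* if both matrices

$$\Sigma_{ts}\triangleq\frac{\langle\mathbf r^t,\mathbf r^s\rangle}N,\qquad \Gamma_{ts}\triangleq\sigma_z^2+\frac{\langle\mathbf x^{t-1}-\mathbf x,\mathbf x^{s-1}-\mathbf x\rangle}N \tag{4}$$

are within $L^{-\nu}$ of $\boldsymbol\Sigma_*$ in every entry. The number of such cycles of length $L$ is denoted by $Z_L$.

The tolerance does not depend on $N$. The count will involve $\gamma_*\triangleq\gamma(v)$ and three slopes,

$$\lambda_1\triangleq\tfrac{d}{ds}\Psi(v+s,v+s,v+s)\big|_{0},\quad \lambda_2\triangleq\tfrac{d}{ds}\Psi(v+s,v+s,q+s)\big|_{0},\quad \lambda_3\triangleq\gamma_*+2q\gamma'(v). \tag{5}$$

Here $\lambda_1$ is the slope of SE at $v$. In turn, $\lambda_2$ is the slope at $q$ of the SE of $\eta$ smoothed by a Gaussian kernel of variance $v-q$.

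## IV. Fixed Points and Limit Cycles

**Theorem 1.** *In each of the following cases there is $c>0$ such that, for all large $N$, the statement holds with probability at least $1-e^{-cN}$.*

*(a) Let $I\subset(0,\infty)$ be a compact set on which $\alpha B<1$. Then every state with $\hat\sigma\in I$ and $\hat\sigma\ge(1-c)\sigma_e$ has displacement at least $c$.*

*(b) For PAM with $\alpha\le1/10$, and any $M$, $p$ and $\sigma_z>0$, every state has displacement at least $c$.*

Part (a) excludes approximate fixed points that obey the SE identity $\hat\sigma\approx\sigma_e$. For PAM we have $B\le1$ (see Section V), so it applies to every $I$ when $\alpha<1$. In case (b), AMP converges from no initialization, and neither does any damped or sequential variant with the same fixed points.

**Assumption 1.** $\gamma_*<1$, and none of $\lambda_1,\lambda_2,\lambda_3$ has modulus one.

**Theorem 2.** *Let Assumption 1 hold. There are $\nu_0,C,c>0$ such that, for every fixed $\nu\ge\nu_0$ and every sequence $L_N=N^{o(1)}$, uniformly over $2\le L\le L_N$,*

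$$\mathbb E[Z_L]=\big(1+\mathcal O(N^{-c})\big)\left|\frac{1-\lambda_3^L}{(1-\lambda_1^L)(1-\lambda_2^L)}\right|\frac{e^{-N\gamma_*^L}}{L}+\mathcal O(e^{-N^c}). \tag{6}$$

*Moreover, $\mathbb E[Z_L]\le\exp(L^C-N\gamma_*^L/4)$ in this range, for all large $N$.*

**Corollary 1.** *Suppose that $\gamma_*,|\lambda_1|,|\lambda_2|,|\lambda_3|<1$ and $\nu\ge\nu_0$, and let $L_*\triangleq\log N/\log(1/\gamma_*)$. Then, for every $s>0$,*

$$\lim_{N\to\infty}\ \sum_{2\le L\le sL_*}\mathbb E[Z_L]=\max\{0,\log s\}. \tag{7}$$

*In particular, with probability tending to one, no SE-consistent cycle has length at most $L_*$. The four inequalities hold for all small enough $\alpha$. For PAM at any load, they hold at the smallest fixed point $v$ once $\sigma_z$ is small enough.*

*Proof.* Since $N\gamma_*^L=\gamma_*^{L-L_*}$, we have $\sum_L|e^{-N\gamma_*^L}-1\{L>L_*\}|=\mathcal O(1)$, and the lengths $L\le L_*/2$ are negligible. Summing (6) gives (7), and Markov's inequality gives the second claim.

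Let $w=\eta(x+\sqrt v\tilde z)-x$ and $m=(\mathbb E[w^4])^{1/4}/\sigma_z$. Each derivative in (5) acts on a Gaussian density of variance $v$ or $q$, and both variances are at least $\sigma_z^2$. By Cauchy–Schwarz, $\gamma_*$ and all $|\lambda_i|$ are therefore at most $C\alpha(m+m^2)$, with $C$ universal. This vanishes as $\alpha\to0$, because $w$ is bounded. For PAM, $\Pr(w\ne0)\le2e^{-c/v}$. Hence, as $\sigma_z\to0$, there is a fixed point $v\le2\sigma_z^2$, and $m\to0$. ∎

A uniformly random map on a large finite set has, on average, $(1+o(1))/L$ cycles of length $L$. Under the hypotheses of Corollary 1, equation (6) is this law with the lengths below $L_*$ removed.

*Remark 1 (The standard coefficient).* With $\gamma\equiv0$, almost surely every orbit ends in a cycle of length one or two, by the argument of Goles and Olivos [19]. Indeed, off the thresholds, $\eta(u)$ is the unique maximizer of $ua-V(a)$ on $\mathcal M$, where $V(a_{i+1})-V(a_i)=\beta_i(a_{i+1}-a_i)$. The quantity

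$$\langle\mathbf x^{t+1},(\mathbf I-\mathbf H^{\mathsf T}\mathbf H)\mathbf x^t\rangle+\langle\mathbf y,\mathbf H(\mathbf x^{t+1}+\mathbf x^t)\rangle-\sum_k[V(x_k^{t+1})+V(x_k^t)]$$

thus increases strictly unless $\mathbf x^{t+1}=\mathbf x^{t-1}$. The uncorrected iteration has only short cycles, whereas the corrected one has no short cycle on its SE.

*Remark 2 (Scope).* Above $L_*$, Theorem 2 concerns expectations. We do not prove that such cycles exist with probability bounded away from zero, nor that AMP reaches one of them. Cycles that violate SE are not counted. The constant $1/10$ is not optimized, and $c$ depends on $\sigma_z$, so Theorem 1 does not preclude convergence at fixed $N$ and very low noise.

## V. Proof of Theorem 1

Both proofs treat the noise as an additional column, through the standard Gaussian matrix $\mathbf G\triangleq[-\sqrt N\mathbf H,\ \mathbf z/\sigma_z]\in\mathbb R^{N\times(K+1)}$. For $\sigma>0$ with $\gamma(\sigma^2)<1$, and for $D<1$, define the continuous functions

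$$\zeta(\sigma,D)\triangleq\sum_{a\in\mathcal M}\Pr\big(\eta(x+D(a-x)+\sigma\tilde z)=a\big),$$

$$\Phi(\sigma,D)\triangleq\alpha\log\zeta(\sigma,D)-\ell\big(1-(1-D)(1-\gamma(\sigma^2))\big).$$

**Lemma 2 (First-moment bound).** *Let $\mathcal C$ be a compact subset of this domain on which $\Phi<0$. There is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, every state with $(\hat\sigma,1-\hat\sigma/\sigma_e)\in\mathcal C$ has displacement at least $c$.*

*Proof.* We work on the event $\|\mathbf G\|_{\rm op}\le C\sqrt N$, whose probability is at least $1-e^{-N}$. Take a finite $\epsilon$-net of $\mathcal C$. Consider a state of displacement at most $\epsilon$ whose parameters are within $\epsilon$ of a net point $(\sigma,D)$. Put $\mathbf e=\hat{\mathbf x}-\mathbf x$ and $\mathbf a=(\mathbf e/\sqrt N,\sigma_z)$, so that $\mathbf G\mathbf a=\mathbf y-\mathbf H\hat{\mathbf x}$ and $\|\mathbf a\|=\sigma_e$. Let

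$$\mathbf u=\frac{\mathbf G\mathbf a}{\|\mathbf G\mathbf a\|},\qquad Y=\frac{\|\mathbf G\mathbf a\|}{\sigma_e\sqrt N},\qquad \boldsymbol\xi=\frac{\sqrt N\mathbf a}{\sigma_e}-\mathbf G^{\mathsf T}\mathbf u .$$

The residual equation gives $\|(1-\gamma(\sigma^2))\mathbf r-\mathbf G\mathbf a\|\le C\epsilon\sqrt N$. Hence $\|\mathbf r-\sigma\sqrt N\mathbf u\|\le C\epsilon\sqrt N$, and $\hat{\mathbf x}+\mathbf H^{\mathsf T}\mathbf r$ is within $C\epsilon\sqrt N$ of the vector with entries $x_k+De_k+\sigma\xi_k$. Also, at most $C\epsilon^2K$ decisions change. We obtain two conditions that no longer involve $\mathbf r$:

1. $|Y-Y_0|\le C\epsilon$, where $Y_0=(1-D)(1-\gamma(\sigma^2))$.
2. For all but $C\epsilon K$ indices $k$, the event $E_k$ holds that $x_k+De_k+\sigma\xi_k$ is within $\sqrt\epsilon$ of $\eta^{-1}(\hat x_k)$.

Fix $\mathbf x$ and $\hat{\mathbf x}$. The component of $\boldsymbol\xi$ along $\mathbf a$ is $\sqrt N(1-Y)$, where $NY^2$ is chi-square with $N$ degrees of freedom. The orthogonal component is an independent standard Gaussian vector. The density of $\boldsymbol\xi$ relative to $\mathcal N(\mathbf 0,\mathbf I)$ is therefore at most

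$$CY^{N-1}e^{-N(Y^2-1)/2+N(1-Y)^2/2}=CY^{-1}e^{-N\ell(1-Y)}.$$

The indicator of condition 2 is at most $\epsilon^{-C\epsilon K}\prod_k(1\{E_k\}+\epsilon)$. Summing over $\hat{\mathbf x}$ and averaging over $\mathbf x$ bounds the probability that some $\hat{\mathbf x}$ satisfies both conditions by

$$C\,e^{-N\ell(1-Y_0)+C\epsilon N}\,\epsilon^{-C\epsilon K}\big(\zeta(\sigma,D)+C\sqrt\epsilon\big)^K.$$

This is exponentially small for small $\epsilon$, and the size of the net does not depend on $N$. ∎

We now determine the sign of $\Phi$.

*Step 1 (Part (a)).* Grouping the terms of $\zeta$ by thresholds gives, with oriented integrals,

$$\zeta=1+\sum_{i=1}^{M-1}\mathbb E\int_{\beta_i-x-D(a_{i+1}-x)}^{\beta_i-x-D(a_i-x)}\varphi_\sigma(u)\,du. \tag{8}$$

Thus $\zeta<1$ and $\Phi<0$ for $D<0$, while $\Phi(\sigma,0)=-\ell(\gamma(\sigma^2))<0$. By continuity, $\Phi<0$ on $I\times[D_-,D_+]$ for some $D_+>0$ and any $D_-<0$. Since $\sigma_e\ge\sigma_z$ bounds $1-\hat\sigma/\sigma_e$ from below, Lemma 2 proves (a).

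*Step 2 (Reduction of part (b)).* Rescale to unit spacing. Let $\pi_k\in[0,2]$ be the expected number of thresholds at distance $k-\frac12$ from $x$, and set

$$F(u)\triangleq\sum_{k\ge1}\pi_k\varphi_\sigma\big((k-\tfrac12)u\big).$$

Poisson summation gives $B=F(1)\le\sum_{j\in\mathbb Z}(-1)^je^{-2\pi^2\sigma^2j^2}\le1$, so $\gamma\le1/10$.

Except with exponentially small probability, $\|\mathbf G\|_{\rm op}\le C\sqrt N$ and the distance from $\mathbf z$ to the range of $\mathbf H$ is at least $\sigma_z\sqrt N/2$. Then $\|\mathbf y-\mathbf H\hat{\mathbf x}\|/\sqrt N\in[\sigma_z/2,C]$ for all $\hat{\mathbf x}$. By the residual equation, all states of small displacement have their parameters in one compact set. Since

$$\Phi=\alpha(\log\zeta-BD)-\ell(D)-\ell(\gamma(\sigma^2)),$$

Step 1 and Lemma 2 reduce (b) to the inequality

$$\log\zeta-BD\le10\,\ell(D),\qquad 0\le D<1. \tag{9}$$

*Step 3 (The range $D\ge1/3$).* Two solutions $a<a'$ of $\eta(x+D(a-x)+\sigma\tilde z)=a$ satisfy $(1-D)(a'-a)\le1$. Hence $\zeta\le1+\lfloor1/(1-D)\rfloor$. For $1/3\le D<1/2$, this gives $\log\zeta\le\log2<0.72<10\,\ell(D)$. For $D\ge1/2$, it gives $\log\zeta\le1+\ell(D)\le10\,\ell(D)$.

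*Step 4 (The range $D\le1/3$).* With $b=u/\sigma$ and $t_k=(k-\frac12)b$, we have

$$-F'(u)\le2u^{-2}\sum_{k\ge1}b\,t_k^2\varphi(t_k).$$

The sum is at most $1.1$. For $b\le2$, comparison with the integral bounds it by $\frac12+b\max_tt^2\varphi(t)<1.09$. For $b\ge2$, it equals $\sum_k2t_k^3\varphi(t_k)/(2k-1)$ with $t_k\ge2k-1$. The first term is then below $0.93$, and the others sum to less than $0.09$. It follows that $F(1-w)\le B+2.2\,w/(1-w)$ for $0\le w<1$.

By (8) and the monotonicity of $\varphi_\sigma$ on $[0,\infty)$,

$$\zeta-1=\sum_k\pi_k\int_{-D/2}^{D/2}\varphi_\sigma\big((k-\tfrac12)(1-D)+s\big)ds\le\frac D2F(1-D)+\frac12\int_D^{2D}F(1-w)\,dw.$$

Therefore

$$\log\zeta-BD\le1.1\Big[\frac{D^2}{1-D}+\ell(2D)-\ell(D)\Big].$$

The right side is a power series with nonnegative coefficients and leading term $2.75D^2$, and its value at $1/3$ is below $0.58$. It is thus at most $2.75D^2+7.5D^3\le5D^2+\frac{10}3D^3\le10\,\ell(D)$. This proves (9). ∎

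## VI. Proof of Theorem 2

We first write $\mathbb E[Z_L]$ as an integral of Kac–Rice type over a model with independent rows, using Gaussian conditioning as in [2], [3]. The cutoff $e^{-N\gamma_*^L}$ appears there as a determinant. We then evaluate the remaining integral, whose dimension grows with $N$, by exponential tilting and Fourier inversion, in the manner of [22].

Constants $C$ may change between lines and depend on none of $N$, $L$ and $\nu$. Since $L\ge2$, the powers $L^{\pm C}$ absorb constant factors. Note that $L^C=N^{o(1)}$.

Let $\mathcal U\subset\mathbb S$ consist of the matrices within $L^{-\nu}$ of $\boldsymbol\Sigma_*$ in every entry. We take $\nu$ so large that every $\boldsymbol\Sigma\in\mathcal U$ satisfies

$$\boldsymbol\Sigma-\sigma_z^2\mathbf 1\mathbf 1^{\mathsf T}\succeq\tfrac12(v-q)\mathbf I,\qquad\gamma(\Sigma_{tt})\le\tfrac12(1+\gamma_*),\qquad\prod_t\gamma(\Sigma_{tt})\ge\tfrac12\gamma_*^L .$$

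Let $\mathbf S$ be the cyclic shift, $\mathbf S\mathbf i_t=\mathbf i_{t+1}$, and put

$$\mathbf J\triangleq\mathbf I-\mathbf S\operatorname{diag}(\gamma(\Sigma_{tt})),\qquad\text{so that}\qquad\det\mathbf J=1-\prod_t\gamma(\Sigma_{tt}). \tag{10}$$

*The reference model.* Under $\mathbb P_{\boldsymbol\Sigma}$, the matrix $\mathbf U\in\mathbb R^{(K+1)\times L}$ has i.i.d. rows $\mathbf h_k\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, independent of $\mathbf x$. For $k\le K$, define $\mathbf e_k\in\mathbb R^L$ cyclically by

$$e_{k,t+1}=\eta(x_k+h_{k,t})-x_k. \tag{11}$$

Let $\mathbf A$ have the rows $\mathbf e_k^{\mathsf T}/\sqrt N$, followed by $\sigma_z\mathbf 1^{\mathsf T}$, and let $\boldsymbol\Gamma=\mathbf A^{\mathsf T}\mathbf A$. With the rescaling $[\mathbf X]\triangleq\sqrt N\,\boldsymbol\Sigma_*^{-1/2}\mathbf X\boldsymbol\Sigma_*^{-1/2}$, set

$$\mathbf s=[\boldsymbol\Sigma-\boldsymbol\Sigma_*],\qquad\mathbf g=[\boldsymbol\Gamma-\boldsymbol\Sigma_*],\qquad\mathbf n=\big[\mathbf A^{\mathsf T}\mathbf U/\sqrt N-(\mathbf I-\mathbf J)\boldsymbol\Sigma\big].$$

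By (1), $\mathbf n$ is centered. Let $\bar{\mathbf g}$ be the mean of $\mathbf g$, and let $\mathcal T$ be the derivative of $\mathbf s\mapsto\bar{\mathbf g}$ at $\mathbf 0$. Let $\mathcal V_{\boldsymbol\Sigma}$ be the covariance of $(\mathbf g,\mathbf n)$, which does not depend on $N$. We write $\mathcal V_*$ for its value at $\boldsymbol\Sigma_*$, and $\mathcal K$ for the $\mathbf n$-block of $\mathcal V_*$. Finally, let

$$\mathcal D\triangleq\tfrac12\big(\operatorname{tr}\boldsymbol\Sigma^{-1}\boldsymbol\Gamma-L-\log\det\boldsymbol\Sigma^{-1}\boldsymbol\Gamma\big).$$

For $\boldsymbol\Sigma,\boldsymbol\Gamma\in\mathcal U$, the radius $r=\|\mathbf s\|+\|\mathbf g\|$ is at most $L^{C-\nu}\sqrt N$. Taylor expansion, with derivatives of expectations taken on the Gaussian density, gives $\|\mathcal V_*\|\le L^C$ and

$$N\mathcal D=\frac{\|\mathbf g-\mathbf s\|^2}4+\mathcal O\Big(\frac{L^Cr^3}{\sqrt N}\Big),\quad\bar{\mathbf g}=\mathcal T\mathbf s+\mathcal O\Big(\frac{L^C\|\mathbf s\|^2}{\sqrt N}\Big),\quad\|\mathcal V_{\boldsymbol\Sigma}-\mathcal V_*\|\le\frac{L^C\|\mathbf s\|}{\sqrt N}. \tag{12}$$

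Each of the first $K$ rows contributes to $(\mathbf g-\bar{\mathbf g},\mathbf n)$ an independent term of sub-Gaussian norm at most $L^C/\sqrt N$. The contribution of the last row is exactly Gaussian. Hence, for a suitable $C_0$ and all complex $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le L^{-C_0}\sqrt N$,

$$\log\mathbb E_{\boldsymbol\Sigma}\,e^{\langle\boldsymbol\theta,(\mathbf g-\bar{\mathbf g},\mathbf n)\rangle}=\tfrac12\langle\boldsymbol\theta,\mathcal V_{\boldsymbol\Sigma}\boldsymbol\theta\rangle+\mathcal O(L^C\|\boldsymbol\theta\|^3/\sqrt N), \tag{13}$$

where the pairing is extended bilinearly. A *tilt* will mean reweighting $\mathbb P_{\boldsymbol\Sigma}$ by this exponential, for a real $\boldsymbol\theta$ in the same range. Let $\mathcal G$ be the event $\boldsymbol\Gamma-\sigma_z^2\mathbf 1\mathbf 1^{\mathsf T}\succeq\frac12(v-q)\mathbf I$, which contains $\{\boldsymbol\Gamma\in\mathcal U\}$.

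**Lemma 3 (Conditional density).** *For $\boldsymbol\Sigma\in\mathcal U$, under any tilt and on $\mathcal G$,*

$$\big|\mathbb E[e^{i\langle\boldsymbol\omega,\mathbf n\rangle}\mid\mathbf x,\mathbf A]\big|\le\big(1+L^{-C}\|\boldsymbol\omega\|^2/N\big)^{-NL^{-C}}. \tag{14}$$

*Consequently, on $\mathcal G$, the matrix $\mathbf n$ has a continuous conditional density bounded by $\exp(L^C)$, and its conditional covariance is at least $L^{-C}\mathbf I$. Moreover, $\mathcal K\succeq L^{-C}\mathbf I$.*

*Proof.* Given $(\mathbf x,\mathbf A)$, the rows are independent. For $k\le K$, the law of $\mathbf h_k$ is a Gaussian with covariance $\boldsymbol\Sigma$ and mean of norm at most one, restricted to the box defined by (11). Each side of the box has length bounded below and meets $[-C,C]$. The box thus has Gaussian probability at least $\exp(-L^C)$, so the conditional mean of $\|\mathbf h_k\|$ is at most $L^C$.

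Given the other coordinates, one coordinate of $\mathbf h_k$ is a truncated Gaussian with density at most $C(1+|\mu|)$, where $\mu$ is its mean before truncation. For a unit vector $\mathbf b$, apply this to the coordinate where $\mathbf b$ is largest in modulus, and average. The density of $\langle\mathbf b,\mathbf h_k\rangle$ is then at most $m=L^C$. It is also log-concave by Prékopa's theorem, and hence unimodal.

Such a density has total variation at most $2m$. It is also a mixture of uniform laws on its level intervals, and those of length at least $1/(2m)$ carry weight at least $1/2$. Its characteristic function at $t$ is therefore bounded in modulus by both $2m/|t|$ and $1-c\min\{1,t^2/m^2\}$, and hence by $(1+c't^2/m^2)^{-1/2}$.

In $\langle\boldsymbol\omega,\mathbf n\rangle$, the coefficient of $\mathbf h_k$ is $\mathbf b_k=N^{-1/2}\boldsymbol\Sigma_*^{-1/2}\boldsymbol\omega^{\mathsf T}\boldsymbol\Sigma_*^{-1/2}\mathbf e_k$. On $\mathcal G$ we have $\sum_{k\le K}\|\mathbf b_k\|^2\ge L^{-C}\|\boldsymbol\omega\|^2$, and each term is at most $L^C\|\boldsymbol\omega\|^2/N$. So at least $NL^{-C}$ terms exceed $L^{-C}\|\boldsymbol\omega\|^2/N$, which gives (14).

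Fourier inversion and the limit $\boldsymbol\omega\to\mathbf 0$ give the conditional claims. The bound on $\mathcal K$ follows because $\mathbb P_{\boldsymbol\Sigma_*}(\mathcal G)\to1$ by Hoeffding's inequality. ∎

Let $f$ denote the conditional density of Lemma 3 without tilt.

**Lemma 4 (Counting formula).** *With $c_L=(2\pi)^{L^2/2}(4\pi)^{-d/2}$,*

$$L\,\mathbb E[Z_L]=c_L\int_{\boldsymbol\Sigma\in\mathcal U}\mathcal J\,(\det\mathbf J)^N\ \mathbb E_{\boldsymbol\Sigma}\big[\varpi\,e^{N\mathcal D}f(\mathbf g-\mathbf s)\,1\{\boldsymbol\Gamma\in\mathcal U\}\big]\,d\mathbf s, \tag{15}$$

*where*

$$\mathcal J=\big|\det\big(\mathbf I-2((\mathbf J^{-1}\mathbf S)\circ\boldsymbol\Sigma)\operatorname{diag}(\gamma'(\Sigma_{tt}))\big)\big|,$$

$$\varpi=(1+\mathcal O(L^3/N))(\det\boldsymbol\Gamma)^{L/2}(\det\boldsymbol\Sigma)^{-1/2}(\det\boldsymbol\Sigma_*)^{(1-L)/2}.$$

*Proof.* Fix $\mathbf x$ and a periodic sequence of decisions. Let $\mathbf A$ have the columns $((\mathbf x^{t-1}-\mathbf x)/\sqrt N,\sigma_z)$, and suppose that $\boldsymbol\Gamma=\mathbf A^{\mathsf T}\mathbf A\in\mathcal U$. The columns are then distinct, so each cycle is counted once for each of its $L$ starting points.

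With $\mathbf R=[\mathbf r^1,\dots,\mathbf r^L]$, the residual equations read $\mathbf R\mathbf J^{\mathsf T}=\mathbf G\mathbf A$. Their solutions with Gram matrix in $\mathcal U$ correspond one-to-one to the solutions $\boldsymbol\Sigma\in\mathcal U$ of

$$\mathbf J\boldsymbol\Sigma\mathbf J^{\mathsf T}=\mathbf W\triangleq(\mathbf G\mathbf A)^{\mathsf T}\mathbf G\mathbf A/N.$$

By Stirling's formula, the Wishart density of $\mathbf W$ is

$$(1+\mathcal O(L^3/N))\Big(\frac N{4\pi}\Big)^{d/2}\frac{(\det\mathbf W)^{(N-L-1)/2}}{(\det\boldsymbol\Gamma)^{N/2}}\,e^{\frac N2(L-\operatorname{tr}\boldsymbol\Gamma^{-1}\mathbf W)}. \tag{16}$$

The differential of $\boldsymbol\Sigma\mapsto\mathbf J\boldsymbol\Sigma\mathbf J^{\mathsf T}$ is $\mathbf J(d\boldsymbol\Sigma-\mathbf P-\mathbf P^{\mathsf T})\mathbf J^{\mathsf T}$, where $\mathbf P=\mathbf J^{-1}\mathbf S\operatorname{diag}(\gamma'(\Sigma_{tt})\,d\Sigma_{tt})\boldsymbol\Sigma$. Since $\mathbf P$ depends only on the diagonal of $d\boldsymbol\Sigma$, the Jacobian is $(\det\mathbf J)^{L+1}\mathcal J$.

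The decision equations state that $\mathbf U'=\sqrt N\mathbf A-\mathbf G^{\mathsf T}\mathbf R/\sqrt N$ lies in the box defined by (11). We have

$$\mathbf A^{\mathsf T}\mathbf U'/\sqrt N=\mathbf X\triangleq\boldsymbol\Gamma-\mathbf J\boldsymbol\Sigma .$$

The restriction of $\mathbf G$ to the orthogonal complement of the columns of $\mathbf A$ is independent of $\mathbf G\mathbf A$. So, given $\mathbf G\mathbf A$, the matrix $\mathbf U'$ has the law of a matrix $\mathbf U$ with i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows, conditioned on $\mathbf A^{\mathsf T}\mathbf U/\sqrt N=\mathbf X$, with $\mathbf A$ held fixed.

By Bayes' rule, the probability that $\mathbf U'$ lies in the box equals the unconditioned probability of the box times a ratio of two densities of $\mathbf A^{\mathsf T}\mathbf U/\sqrt N$ at $\mathbf X$. The numerator is the density given the box. It is defined by integration over fibers and is log-concave, so it agrees everywhere with its continuous version. Since $\mathbf X-(\mathbf I-\mathbf J)\boldsymbol\Sigma=\boldsymbol\Gamma-\boldsymbol\Sigma$, it equals $N^{L^2/2}(\det\boldsymbol\Sigma_*)^{-L}f(\mathbf g-\mathbf s)$. The denominator is

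$$\Big(\frac N{2\pi}\Big)^{L^2/2}(\det\boldsymbol\Gamma\det\boldsymbol\Sigma)^{-L/2}\exp\Big(-\frac N2\operatorname{tr}\boldsymbol\Gamma^{-1}\mathbf X\boldsymbol\Sigma^{-1}\mathbf X^{\mathsf T}\Big).$$

Since $\operatorname{tr}\mathbf J=L$, the last trace equals $\operatorname{tr}\boldsymbol\Sigma^{-1}\boldsymbol\Gamma-2L+\operatorname{tr}\boldsymbol\Gamma^{-1}\mathbf W$. Its final term cancels against (16).

Now apply the area formula, with $d\boldsymbol\Sigma=N^{-d/2}(\det\boldsymbol\Sigma_*)^{(L+1)/2}d\mathbf s$. The boxes of all decision sequences partition the space. Summing over them and averaging over $\mathbf x$ therefore produces $\mathbb E_{\boldsymbol\Sigma}$, which yields (15). ∎

**Lemma 5 (Gaussian integral).** *There is $L_0$ such that, for $L\ge L_0$,*

$$\langle\mathbf Y,\mathcal K^{-1}\mathbf Y\rangle\ge(\tfrac12+L^{-C})\|\mathbf Y\|^2\quad(\mathbf Y\in\mathbb S),\qquad\|(\mathbf I-\mathcal T)^{-1}\|\le L^C. \tag{17}$$

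*Moreover, with $\varphi_{\mathcal K}$ the density of $\mathcal N(\mathbf 0,\mathcal K)$ on $\mathbb R^{L\times L}$,*

$$\frac{c_L}{|\det(\mathbf I-\mathcal T)|}\int_{\mathbb S}e^{\|\mathbf Y\|^2/4}\varphi_{\mathcal K}(\mathbf Y)\,d\mathbf Y=\frac{1+\mathcal O(L^C\chi^{L/2})}{|(1-\lambda_1^L)(1-\lambda_2^L)|}. \tag{18}$$

*Proof.* Let $\kappa=\lambda_2-\chi$. Before rescaling, $\mathcal T$ acts by

$$(\mathcal T\mathbf Y)_{t+1,t+1}=\lambda_1Y_{tt},\qquad(\mathcal T\mathbf Y)_{t+1,s+1}=\chi Y_{ts}+\tfrac\kappa2(Y_{tt}+Y_{ss})\quad(t\ne s).$$

This map is block triangular, and the orbits of unordered pairs under the shift have length at least $L/2$. This gives the second bound in (17), and $\det(\mathbf I-\mathcal T)=(1-\lambda_1^L)(1+\mathcal O(L\chi^{L/2}))$.

Let $\Pi$ be the orthogonal projection onto $\mathbb S$. We next compute the quadratic form of $\mathcal K-2\Pi$. For one row $\mathbf h\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_*)$, write $w_t=\eta(x+h_t)-x$ and $\mathbf o=\boldsymbol\Sigma_*^{-1}\mathbf h$. With distributional derivatives, Gaussian integration by parts gives

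$$\mathbb E[o_to_sF]=(\boldsymbol\Sigma_*^{-1})_{ts}\mathbb E[F]+\mathbb E[\partial_t\partial_sF].$$

Differentiating (3) shows that, for $t\ne s$,

$$\alpha\mathbb E[\partial_t\partial_s(w_tw_s)]=\chi,\qquad\alpha\mathbb E[\partial_t^2(w_tw_s)]=\kappa,\qquad\alpha\mathbb E[\partial_t^2(w_t^2)]=2\lambda_1.$$

Parametrize the argument of the form as $\boldsymbol\omega=(\boldsymbol\Sigma_*^{-1/2}\boldsymbol\Lambda\boldsymbol\Sigma_*^{1/2})^{\mathsf T}$. This substitution has determinant $\pm1$, and it and its inverse have norm at most $L^C$. Then

$$\langle\boldsymbol\omega,\mathcal K\boldsymbol\omega\rangle=\alpha\operatorname{Var}(\mathbf o^{\mathsf T}\boldsymbol\Lambda\mathbf S\mathbf w)+\sigma_z^2\|\boldsymbol\Sigma_*^{-1/2}\boldsymbol\Lambda\mathbf 1\|^2,\qquad2\|\Pi\boldsymbol\omega\|^2=\|\boldsymbol\omega\|^2+\operatorname{tr}\boldsymbol\Lambda^2.$$

Expand the variance using the identities above and $\alpha\mathbb E[\mathbf o^{\mathsf T}\boldsymbol\Lambda\mathbf S\mathbf w]=\gamma_*\operatorname{tr}\boldsymbol\Lambda\mathbf S$. Since $\alpha\mathbb E[\mathbf w\mathbf w^{\mathsf T}]+\sigma_z^2\mathbf 1\mathbf 1^{\mathsf T}=\boldsymbol\Sigma_*$, the terms containing $\boldsymbol\Sigma_*^{-1}$ sum to $\|\boldsymbol\omega\|^2$. The form of $\mathcal K-2\Pi$ becomes

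$$Q(\boldsymbol\Lambda)=\underbrace{-\operatorname{tr}\boldsymbol\Lambda^2+\chi\operatorname{tr}\big((\boldsymbol\Lambda\mathbf S)^2\big)}_{Q_0(\boldsymbol\Lambda)}+2\kappa\,\mathbf u^{\mathsf T}\boldsymbol\Lambda\mathbf 1+\mathbf u^{\mathsf T}\mathbf Z_0\mathbf u, \tag{19}$$

where $u_t=(\boldsymbol\Lambda\mathbf S)_{tt}$ and $\mathbf Z_0=2(\lambda_1-\lambda_2)\mathbf I+(\chi-\gamma_*^2/\alpha)\mathbf 1\mathbf 1^{\mathsf T}$.

The map $\boldsymbol\Lambda\mapsto\mathbf S\boldsymbol\Lambda\mathbf S$ permutes the entries in $L$ cycles of length $L$, so $|\det Q_0|=(1-\chi^L)^L$. Deforming $\chi$ to zero shows that $Q_0$ has exactly $d$ negative eigenvalues. The inverse form, evaluated on the functionals $\operatorname{tr}\boldsymbol\Lambda\mathbf X$ and $\operatorname{tr}\boldsymbol\Lambda\mathbf X'$, is

$$-\sum_{k\ge0}\chi^k\operatorname{tr}(\mathbf X\mathbf S^k\mathbf X'\mathbf S^k).$$

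The functional $u_t$ corresponds to $\mathbf X=\mathbf i_{t+1}\mathbf i_t^{\mathsf T}$, and $(\boldsymbol\Lambda\mathbf 1)_s$ corresponds to $\mathbf X=\mathbf 1\mathbf i_s^{\mathsf T}$. For the pair $(u_t,u_s)$, the trace vanishes unless $L$ divides $2k+2$. For the pair $(u_t,(\boldsymbol\Lambda\mathbf 1)_s)$, it equals $(\mathbf S^{k+1})_{st}$.

Write $Q=Q_0+\mathcal F^{\mathsf T}\mathbf Z\mathcal F$, where $\mathcal F\boldsymbol\Lambda=(\mathbf u,\kappa\boldsymbol\Lambda\mathbf 1)$. We have shown that

$$\mathbf Z=\begin{bmatrix}\mathbf Z_0&\mathbf I\\\mathbf I&\mathbf 0\end{bmatrix},\qquad\mathbf Z'\triangleq\mathbf Z^{-1}+\mathcal FQ_0^{-1}\mathcal F^{\mathsf T}=\begin{bmatrix}\mathcal O(L\chi^{L/2})&\mathbf T^{\mathsf T}\\\mathbf T&\mathcal O(L^C)\end{bmatrix},$$

where $\mathbf T=\mathbf I-\kappa\mathbf S(\mathbf I-\chi\mathbf S)^{-1}=(\mathbf I-\lambda_2\mathbf S)(\mathbf I-\chi\mathbf S)^{-1}$. Since $|\lambda_2|\ne1$, the inverse of $\mathbf T$ is bounded. For large $L$, both $\mathbf Z$ and $\mathbf Z'$ thus have $L$ eigenvalues of each sign, and $\|\mathbf Z'^{-1}\|\le L^C$.

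Now compare the two Schur complements of the matrix with block rows $(Q_0,\mathcal F^{\mathsf T})$ and $(\mathcal F,-\mathbf Z^{-1})$. They are $Q$ and $-\mathbf Z'$. It follows that $Q$ has exactly $d$ negative eigenvalues, that $\|Q^{-1}\|\le L^C$, and that

$$|\det Q|=|\det Q_0\det\mathbf Z'|=(1-\lambda_2^L)^2\big(1+\mathcal O(L^C\chi^{L/2})\big).$$

Finally, let $\mathcal K_a\succ0$ be the block of $\mathcal K$ on the antisymmetric matrices, and let $\mathcal S$ be its Schur complement, which acts on $\mathbb S$. The corresponding Schur complement of $\mathcal K-2\Pi$ is $\mathcal S-2\mathbf I$. It must carry all $d$ negative eigenvalues, and its inverse is a block of $(\mathcal K-2\Pi)^{-1}$. Hence $\mathcal S\preceq(2-L^{-C})\mathbf I$.

Since $\langle\mathbf Y,\mathcal K^{-1}\mathbf Y\rangle=\langle\mathbf Y,\mathcal S^{-1}\mathbf Y\rangle$ on $\mathbb S$, this proves (17). Also, $c_L$ times the integral in (18) equals $(\det\mathcal K_a\det(2\mathbf I-\mathcal S))^{-1/2}=|\det Q|^{-1/2}$, which proves (18). ∎

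With these lemmas, Theorem 2 follows in four steps.

*Step 1 (Upper bound and tails).* In (15), the factors $c_L$, $\mathcal J$ and $\varpi$ are at most $\exp(L^C)$, and $(\det\mathbf J)^N\le e^{-N\gamma_*^L/2}$. For $L<L_0$, take $\nu$ so large that $\mathcal D\le\gamma_*^L/8$ for $\boldsymbol\Sigma,\boldsymbol\Gamma\in\mathcal U$. Since $f$ is bounded and the domain has volume polynomial in $N$, the upper bound of the theorem follows.

For $L\ge L_0$, fix $\mathbf s$ and restrict $\mathbf g$ to a unit cube containing an admissible point $\mathbf g_0$. Put $\mathbf Y=\mathbf g_0-\mathbf s$, $\mathbf Y'=\mathbf g_0-\bar{\mathbf g}$ and $r=\|\mathbf s\|+\|\mathbf g_0\|$. Tilting by $\boldsymbol\theta$, and bounding the tilted conditional density by Lemma 3, gives

$$\mathbb E_{\boldsymbol\Sigma}[f(\mathbf g-\mathbf s);\ \text{cube},\ \mathcal G]\le e^{L^C(1+\|\boldsymbol\theta\|)-\langle\boldsymbol\theta,(\mathbf Y',\mathbf Y)\rangle}\ \mathbb E_{\boldsymbol\Sigma}\,e^{\langle\boldsymbol\theta,(\mathbf g-\bar{\mathbf g},\mathbf n)\rangle}.$$

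Choose $\boldsymbol\theta=(1-\vartheta)(\mathbf 0,\mathcal K^{-1}\mathbf Y)+\vartheta(\mathbf Y',\mathbf 0)/\|\mathcal V_*\|$, where $\vartheta$ is a sufficiently small negative power of $L$. This tilt is admissible for large $\nu$. By convexity and (17),

$$\tfrac14\|\mathbf Y\|^2-\langle\boldsymbol\theta,(\mathbf Y',\mathbf Y)\rangle+\tfrac12\langle\boldsymbol\theta,\mathcal V_*\boldsymbol\theta\rangle\le-L^{-C}(\|\mathbf Y\|^2+\|\mathbf Y'\|^2).$$

Since $\mathbf Y'-\mathbf Y=\mathbf s-\bar{\mathbf g}$, equations (12) and (17) bound the right side by $-L^{-C}r^2$. The errors in (12) and (13) are at most $L^{C-\nu}r^2$, and are absorbed for large $\nu$. The cube therefore contributes at most

$$\exp\big(L^C-L^{-C}r^2-N\gamma_*^L/2\big) \tag{20}$$

to the integrand of (15). Summing over cubes and integrating over $\mathbf s$ proves the upper bound.

If $N\gamma_*^L\ge N^{1/10}$, both sides of (6) are $\mathcal O(e^{-N^c})$. We henceforth assume the opposite. Then $L\ge c\log N$, so $L^C\chi^{L/2}=\mathcal O(N^{-c})$.

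*Step 2 (The central region).* Let $\rho=N^{1/100}$. By (20), restricting (15) to $\|\mathbf s\|,\|\mathbf g\|\le\rho$ costs $\mathcal O(e^{-\rho})$. On this region, $\boldsymbol\Sigma,\boldsymbol\Gamma\in\mathcal U$ holds automatically for large $N$.

The matrix defining $\mathcal J$ is within $L^C(\gamma_*^L+\rho/\sqrt N)$ of

$$\mathbf I-2q\gamma'(v)\mathbf S(\mathbf I-\gamma_*\mathbf S)^{-1}=(\mathbf I-\lambda_3\mathbf S)(\mathbf I-\gamma_*\mathbf S)^{-1},$$

whose inverse is bounded. Together with (10) and (12), this yields

$$L\,\mathbb E[Z_L]=(1+\mathcal O(N^{-c}))\,|1-\lambda_3^L|\,e^{-N\gamma_*^L}\,c_LI_0+\mathcal O(e^{-\rho}), \tag{21}$$

$$I_0\triangleq\int_{\|\mathbf s\|\le\rho}\mathbb E_{\boldsymbol\Sigma}\big[e^{\|\mathbf g-\mathbf s\|^2/4}f(\mathbf g-\mathbf s)\,1\{\|\mathbf g\|\le\rho\}\big]\,d\mathbf s .$$

Since $\mathbf g$ may be lattice-valued, we smooth it. Let $\epsilon=\rho^{-4}$, let $\boldsymbol\xi$ be an independent standard Gaussian element of $\mathbb S$, and set

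$$\boldsymbol\Xi=(\mathbf g+\epsilon\boldsymbol\xi,\ \mathbf n-\mathbf g+\mathbf s).$$

Let $p_{\mathbf s}$ be the continuous density of $\boldsymbol\Xi$ restricted to $\mathcal G$, and define

$$I(R)\triangleq\int_{\|\mathbf s\|\le\rho}\int_{\|\mathbf g'\|\le R}e^{\|\mathbf g'-\mathbf s\|^2/4}\,p_{\mathbf s}(\mathbf g',\mathbf 0)\,d\mathbf g'\,d\mathbf s.$$

If $\|\boldsymbol\xi\|\le\rho^2$, smoothing moves $\mathbf g$ by at most $\rho^{-2}$ and changes the exponential weight by a factor $1+\mathcal O(1/\rho)$. The complementary event has probability at most $e^{-\rho^4/4}$. Using the bound on $f$, we obtain

$$(1-C/\rho)\,I(\rho-1)-e^{-\rho^3}\le I_0\le(1+C/\rho)\,I(\rho+1). \tag{22}$$

*Step 3 (Local limit theorem).* Let $\boldsymbol\mu$ and $\mathcal W$ be the mean and covariance of $\boldsymbol\Xi$. Conditioning on $(\mathbf x,\mathbf A)$ and using Lemma 3 gives $\epsilon^2\mathbf I\preceq\mathcal W\preceq L^C\mathbf I$. For $\boldsymbol\tau=(\mathbf g',\mathbf 0)$ with $\|\mathbf g'\|\le\rho+1$, put $\boldsymbol\theta=\mathcal W^{-1}(\boldsymbol\tau-\boldsymbol\mu)$, so that $\|\boldsymbol\theta\|\le L^C\rho^9$. Fourier inversion gives

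$$p_{\mathbf s}(\boldsymbol\tau)=(2\pi)^{-d-L^2}\int\mathbb E\big[e^{\langle\boldsymbol\theta+i\boldsymbol\omega,\boldsymbol\Xi-\boldsymbol\tau\rangle};\mathcal G\big]\,d\boldsymbol\omega .$$

Under this tilt the rows remain independent, and the mean of $\boldsymbol\Gamma$ is $\boldsymbol\Sigma_*+\mathcal O(N^{-1/3})$. By Hoeffding's inequality, $\mathcal G$ fails with probability at most $e^{-\sqrt N}$. For $\|\boldsymbol\omega\|\le\rho^{10}$, equation (13) therefore shows that the integrand equals

$$e^{-\langle\boldsymbol\theta,\mathcal W\boldsymbol\theta\rangle/2}\Big[e^{-\langle\boldsymbol\omega,\mathcal W\boldsymbol\omega\rangle/2}\big(1+\mathcal O(N^{-1/6})\big)+\mathcal O(e^{-\sqrt N})\Big].$$

For every $\boldsymbol\omega=(\boldsymbol\omega_1,\boldsymbol\omega_2)$, its modulus is at most $2e^{-\langle\boldsymbol\theta,\mathcal W\boldsymbol\theta\rangle/2}e^{-\epsilon^2\|\boldsymbol\omega_1\|^2/2}$ times the bound (14) at $\boldsymbol\omega_2$. The region $\|\boldsymbol\omega\|>\rho^{10}$ thus contributes at most $e^{-\langle\boldsymbol\theta,\mathcal W\boldsymbol\theta\rangle/2}e^{-\rho^{11}}$, and the same holds for the Gaussian integrand. Since $\int e^{-\langle\boldsymbol\omega,\mathcal W\boldsymbol\omega\rangle/2}d\boldsymbol\omega\ge\exp(-L^C)$, we conclude that $p_{\mathbf s}(\boldsymbol\tau)$ is $1+\mathcal O(N^{-1/6})$ times the $\mathcal N(\boldsymbol\mu,\mathcal W)$ density at $\boldsymbol\tau$.

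By (12), replacing $\bar{\mathbf g}$ by $\mathcal T\mathbf s$ and $\mathcal V_{\boldsymbol\Sigma}$ by $\mathcal V_*$ changes the logarithm of this density by at most $L^C\rho^3\epsilon^{-4}/\sqrt N=\mathcal O(N^{-1/4})$.

*Step 4 (Integration).* In $I(\rho\pm1)$ we may now take $\mathbf g=\mathcal T\mathbf s+\tilde{\mathbf g}$, where $(\tilde{\mathbf g},\mathbf n)\sim\mathcal N(\mathbf 0,\mathcal V_*)$ has a law that does not depend on $\mathbf s$. The second component of $\boldsymbol\Xi$ vanishes exactly when $\mathbf n$ equals some $\mathbf Y\in\mathbb S$ and $\mathbf s=(\mathbf I-\mathcal T)^{-1}(\tilde{\mathbf g}-\mathbf Y)$. In that case $\mathbf g'-\mathbf s=\mathbf Y+\epsilon\boldsymbol\xi$. Without the truncations, the integral therefore equals

$$\frac1{|\det(\mathbf I-\mathcal T)|}\int_{\mathbb S}\mathbb E\big[e^{\|\mathbf Y+\epsilon\boldsymbol\xi\|^2/4}\big]\,\varphi_{\mathcal K}(\mathbf Y)\,d\mathbf Y .$$

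The inner expectation is $(1-\epsilon^2/2)^{-d/2}e^{\|\mathbf Y\|^2/(4-2\epsilon^2)}$. By (17), setting $\epsilon=0$ costs a factor $1+\mathcal O(L^C\epsilon^2)$.

By (17) and $\mathcal K\succeq L^{-C}\mathbf I$, the normalized integrand is a centered Gaussian law for $(\mathbf s,\mathbf g')$ with covariance at most $L^C\mathbf I$. The truncations thus cost a factor $1+\mathcal O(e^{-\rho})$. Combining (18), (21) and (22) proves (6). ∎

## VII. Conclusion

The boundary term that makes AMP with hard decisions follow SE also prevents it from coming to rest there. When $\alpha B<1$, no fixed point agrees with SE, and for PAM at low load there is no fixed point at all. In the stable case, the expected number of SE-consistent cycles is that of a random map, cut off below the length $\log N/\log(1/(\alpha B))$. It remains open whether the cycles above this cutoff obey a Poisson law, which would require control of pairs of cycles with atypical overlaps. The largest load in Theorem 1(b) and the extension to hard thresholding are also open.
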